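# A Short Proof of the Recovery Theorem for Trimmed Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimmed linkage builds a binary tree by greedy merges and then discards the clusters that are not valid. Dreveton, Grossglauser, Kuroda and Thiran proved that it returns the finest valid hierarchy of every dataset if and only if its update rule satisfies two conditions, each involving four clusters. We give a short, self-contained proof of both implications. Sufficiency follows from a single invariant. For necessity, we take a violation of the conditions with as few items as possible and run the algorithm backwards from it. The argument uses only comparisons between similarities, so the continuity assumption of the original theorem is not needed.

## 1 Introduction

A linkage algorithm organizes a dataset into a tree by repeatedly merging its two most similar clusters. After each merge, an update rule determines how similar the new cluster is to the others. The resulting tree depends on this rule, and some of its vertices may have no support in the data. A natural remedy is to keep only the *valid* clusters, in which each item is more similar to every other member than to any outsider.

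Dreveton, Grossglauser, Kuroda and Thiran [DGKT25] determined exactly when this procedure finds all the valid clusters: the update rule must satisfy *monotonicity across merges* and *dominance preservation*. The harder implication is necessity. A violation of either condition concerns four clusters of arbitrary sizes, whereas the algorithm starts from singletons. One must therefore build a dataset that leads the algorithm to these four clusters, with the prescribed similarities, while knowing almost nothing about the rule.

The original proof relies on (i) a lemma on binary trees and a case analysis of the first incorrect merge, (ii) an induction on pairs of cluster sizes, which follows the algorithm on auxiliary datasets made of five groups, and (iii) a continuity assumption on the rule. Our proof needs none of these. Its main idea is to consider a *smallest* violation. Both conditions then hold on fewer items, and this is enough to make the algorithm undo, exactly, the splitting of a cluster into two very similar parts. Splitting until only singletons remain produces the required dataset.

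**Notations.** We write $\mathbb R_+=[0,\infty)$ and $\mathbb N=\{1,2,\dots\}$. The set $\mathcal X$ of items is finite, and a cluster is a nonempty subset of $\mathcal X$.

**Paper Organization.** Section 2 sets up the objects and the algorithm. Section 3 contains the whole proof. Section 4 compares it with earlier work, and Appendix A comments on the conventions in the statement.

## 2 Preliminaries and Notations

### 2.1 Valid Clusters and Valid Hierarchies

A *similarity function* is a symmetric map $s\colon\mathcal X\times\mathcal X\to\mathbb R_+$ such that $s(x,x)>s(x,y)$ for $x\ne y$.

**Definition 1 (Valid Cluster).** A cluster $C$ is *valid* if $s(x,y)>s(x,z)$ for all $x,y\in C$ and $z\in\mathcal X\setminus C$. We write $T^*(\mathcal X,s)$ for the set of valid clusters.

The singletons and $\mathcal X$ are valid. Two valid clusters $C,C'$ are nested or disjoint, because items $x\in C\cap C'$, $y\in C\setminus C'$ and $z\in C'\setminus C$ would give $s(x,y)>s(x,z)>s(x,y)$. Hence $T^*(\mathcal X,s)$ is a tree containing every tree made of valid clusters. It is called the *finest valid hierarchy*.

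### 2.2 Linkage and Trimmed Linkage

An *update rule* is a map $f\colon\mathbb R_+^3\times\mathbb N^3\to\mathbb R_+$ that treats the two merged clusters symmetrically: $f(p,q,r,a,b,c)=f(p,r,q,b,a,c)$. No regularity is assumed.

**Definition 2 (States and Steps).** A *state* is a partition of a finite set into *active clusters*, together with a similarity $s(t,t')\in\mathbb R_+$ for each unordered pair of distinct active clusters. Its *size* is the total number of items. A pair is *maximal* if no pair has a larger similarity. A *step* replaces a maximal pair $t_1,t_2$ by its union and sets

$$
s(t_1\cup t_2,t_3)=f\big(s(t_1,t_2),\,s(t_2,t_3),\,s(t_3,t_1),\,|t_1|,\,|t_2|,\,|t_3|\big)
$$

for every other active cluster $t_3$. The remaining similarities are unchanged.

A *run* of linkage on $(\mathcal X,s)$ starts from the singletons and performs steps until one active cluster remains. It returns the set $T_{\rm linkage}$ of clusters that were active at some time. *Trimmed linkage* deletes the invalid ones, and so returns

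$$
T_{\rm trimmed}=T_{\rm linkage}\cap T^*(\mathcal X,s). \tag{1}
$$

As in [DGKT25], ties may be broken arbitrarily, and recovery is required of every run.

## 3 Recovery of the Finest Valid Hierarchy

### 3.1 Conditions on the Update Rule

For three distinct active clusters, we write

$$
(u,v\mid w)\quad\text{if}\quad s(u,v)>\max\big(s(u,w),\,s(v,w)\big).
$$

This relation is symmetric in $u$ and $v$. In this notation, the two conditions of [DGKT25] make the following requirements on every state with four active clusters $t_1,t_2,t_3,t_4$. Each conclusion refers to the state obtained by merging the indicated maximal pair.

**Condition 1 (Monotonicity across merges).** If the pair $t_1,t_2$ is maximal, then

$$
(t_1,t_3\mid t_4)\ \text{ and }\ (t_2,t_3\mid t_4)\quad\Longrightarrow\quad(t_1\cup t_2,\,t_3\mid t_4).
$$

**Condition 2 (Dominance preservation).** If the pair $t_3,t_4$ is maximal, then

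$$
(t_1,t_2\mid t_3)\ \text{ and }\ (t_1,t_2\mid t_4)\quad\Longrightarrow\quad(t_1,t_2\mid t_3\cup t_4).
$$

A *violation* is a state with four active clusters at which one of these conditions fails.

### 3.2 Sufficiency of Conditions 1 and 2

**Lemma 1.** *If $f$ satisfies Conditions 1 and 2, then $T^*(\mathcal X,s)\subseteq T_{\rm linkage}$ for every $(\mathcal X,s)$ and every run.*

*Proof.* Fix a valid cluster $C$. By validity, the initial state has the following property.

> $(\mathcal P)$ Each active cluster lies inside $C$ or outside $C$, and $(u,v\mid w)$ holds whenever $u\neq v$ lie inside and $w$ lies outside.

Suppose that $(\mathcal P)$ holds and that $C$ is not active. Then at least two active clusters lie inside $C$, so the run is not over. Moreover, a pair $u,w$ with $u$ inside and $w$ outside is not maximal, since $s(u,v)>s(u,w)$ for another inside cluster $v$. The next step therefore merges two clusters on the same side of $C$.

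Consider a relation required by $(\mathcal P)$ after this step. If it does not involve the new cluster, it held before and is unchanged. Otherwise, it held before with each of the two merged clusters in place of the new one. It then follows from Condition 1 if the new cluster is inside $C$, and from Condition 2 if it is outside, applied to the four clusters concerned.

Thus $(\mathcal P)$ persists, and the run continues, until $C$ is active. Since the run is finite, $C\in T_{\rm linkage}$. ∎

### 3.3 Necessity of Conditions 1 and 2

When two merged clusters have the same similarity to a third one, a single extra item suffices to determine the updated value.

**Lemma 2.** *Let $a,b,c\in\mathbb N$. If no violation has size $a+b+c+1$, then $f(p,q,q,a,b,c)=q$ whenever $p>q$.*

*Proof.* Let $r=f(p,q,q,a,b,c)$. Take disjoint clusters $u,u',v,z$ of sizes $a,b,c,1$, with $s(u,u')=p$ and $s(u,v)=s(u',v)=q$. In both cases below, the pair $u,u'$ is maximal, and merging it gives $s(u\cup u',v)=r$.

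- If $r<q$, set $s(u,z)=s(u',z)=s(v,z)=r$. Then $(u,v\mid z)$ and $(u',v\mid z)$ hold. However, $(u\cup u',v\mid z)$ fails because $s(v,z)=r$. This violates Condition 1.
- If $r>q$, set $s(u,z)=s(u',z)=q$ and $s(v,z)=\min(p,r)$. Then $(v,z\mid u)$ and $(v,z\mid u')$ hold. However, $(v,z\mid u\cup u')$ fails because $s(v,z)\le r$. This violates Condition 2.

Hence $r=q$. ∎

**Lemma 3.** *If $f$ violates Condition 1 or 2, then $T^*(\mathcal X,s)\not\subseteq T_{\rm linkage}$ for some $(\mathcal X,s)$ and some run.*

*Proof.* Among the violations of either condition, choose one of smallest size $N$ and call it $S$. Number its clusters $t_1,\dots,t_4$ as in the violated condition. Let $\mathcal X$ be their union, and let $s_{ij}=s(t_i,t_j)$.

**Step 1. Running the algorithm backwards.** Starting from $S$, repeat the following operation while some active cluster $t$ is not a singleton. Split $t$ into two nonempty parts $u,u'$. Set $s(u,v)=s(u',v)=s(t,v)$ for every other active cluster $v$, and give $s(u,u')$ a value $p$ larger than all the similarities present.

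A step from the new state must merge $u$ and $u'$. Before the split there were at least four active clusters, so $|t|+|v|\le N-2$ for every other active cluster $v$. By minimality of $N$, no violation has size $|u|+|u'|+|v|+1$, and Lemma 2 gives

$$
f\big(p,\,s(t,v),\,s(t,v),\,|u|,\,|u'|,\,|v|\big)=s(t,v).
$$

The step therefore undoes the split exactly.

When only singletons remain, choose self-similarities larger than all other values. We obtain a similarity function $s$ on $\mathcal X$ for which every run passes through $S$. By construction, for $x\in t_i$ and $y\in t_j$,

$$
s(x,y)=s_{ij}\quad\text{if } i\ne j,\qquad\qquad s(x,y)>\max_{k\ne\ell}s_{k\ell}\quad\text{if } i=j. \tag{2}
$$

**Step 2. A valid cluster.** If the violated condition is Condition 1, let $C=t_1\cup t_2\cup t_3$. Otherwise, let $C=t_1\cup t_2$. In the state $S$, the relation $(t_i,t_j\mid t_k)$ holds whenever $t_i\ne t_j$ lie inside $C$ and $t_k$ lies outside. Indeed, these relations are the premises of the violated condition, except for $(t_1,t_2\mid t_4)$ in the case of Condition 1, which follows from $s_{12}\ge s_{i3}>s_{i4}$ for $i=1,2$. Together with (2), they show that $C$ is valid.

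**Step 3. A run that misses it.** Run linkage until it reaches $S$, and merge the maximal pair named in the violated condition. Three active clusters $u,v,w$ remain, with $C=u\cup v$, and the violation says precisely that $(u,v\mid w)$ fails. Hence some pair containing $w$ is maximal. The run that merges this pair never forms $C$. ∎

By (1), trimmed linkage returns $T^*(\mathcal X,s)$ exactly when $T^*(\mathcal X,s)\subseteq T_{\rm linkage}$. Lemmas 1 and 3 thus prove the main theorem of [DGKT25], without its continuity assumption.

**Theorem 1 (Recovery by Trimmed Linkage).** *For every update rule $f$,*

$$
T_{\rm trimmed}=T^*(\mathcal X,s)\ \text{ for every }(\mathcal X,s)\text{ and every run}
\quad\Longleftrightarrow\quad
f\text{ satisfies Conditions 1 and 2.}
$$

### 3.4 Consequences of Theorem 1

**Classical linkages.** For single, complete, and weighted or unweighted average linkage, $f(p,q,r,a,b,c)$ depends on neither $p$ nor $c$. It is at least $\min(q,r)$ and increases strictly when both $q$ and $r$ do, which gives Condition 1. It is at most $\max(q,r)$, which gives Condition 2. These rules therefore recover $T^*(\mathcal X,s)$ after trimming, as shown in [DGKT25].

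**A discontinuous linkage.** Modify the single linkage rule $\max(q,r)$ by setting $f(q,q,q,a,b,c)=q+1$. Under the premises of either condition, the only updated value that this change can affect is $s(t_1\cup t_2,t_3)$ in Condition 1, and it can only increase it. Theorem 1 thus applies to this rule, although it is not right-continuous in its first argument.

## 4 Discussion and Related Work

### 4.1 Comparison with the Original Proof

**Sufficiency.** The inequalities in $(\mathcal P)$ are those of the invariant in [DGKT25, Appendix A.1], restricted to one valid cluster. There, the conclusion is drawn in a separate argument, using a lemma on binary trees and five cases for the first cluster that crosses $C$. Including the absence of crossing clusters in the invariant makes that argument unnecessary. Lemma 1 is thus a streamlined form of the original reasoning.

**Necessity.** The main simplification lies here. Three ingredients come from [DGKT25, Appendices A.2 and A.3]: expanding the four clusters into groups of items, the choice of $C$, and the identity $f(p,q,q,\dots)=q$, obtained by bounding the update from both sides. In that paper, the identity is deduced from the recovery property. This requires steering the algorithm to prescribed clusters in auxiliary datasets, by an induction on their sizes. Constant similarities within each group also require the case $p=q$, which is where right-continuity enters. The authors remark that more involved counterexamples would avoid this assumption, but do not give them.

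Two changes remove this work. First, a smallest violation lets us deduce the identity from the *conditions*, which apply directly to clusters of the required sizes, so that no auxiliary run has to be analyzed. Second, splitting one cluster at a time, with a new largest similarity, forces the merges leading to $S$ and uses only $p>q$. We are not aware of any other proof of the characterization.

### 4.2 Related Perspectives

**Valid clusters and particular linkages.** Valid clusters go back to Apresjan [Apr66]. Bryant and Berry [BB01] showed that they appear in the single and average linkage trees; see also [BBV08] for single linkage and [ABBL12] for average linkage. The relation $(u,v\mid w)$ is the usual rooted-triple notation, and expresses that the isolation weight of [BB01] is positive. Viewing a weighted point as a group of duplicates, which underlies our splitting operation, is a familiar device in weighted clustering [ABBL12].

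**Admissibility of linkage rules.** Classifying clustering methods by the structures they recover follows the approach of Fisher and Van Ness [FV71]. Within the Lance–Williams family, Chen and Van Ness [CV96] characterized the space-conserving rules; Lemma 2 is a property of the same kind. More recently, Kuroda, Dreveton, Grossglauser and Thiran [KDGT26] studied the hierarchy of valid clusters from a different angle, showing that it satisfies hierarchical versions of Kleinberg's axioms.

## Appendix A: Additional Discussions

The proof of Theorem 1 does not use this appendix.

### A.1 Scope of the Conditions

**The merged pair is maximal.** In [DGKT25], this requirement is implicit in the displayed conditions and explicit in Appendix A.2, where violations are defined. The theorem would be false without it. Indeed, the continuous rule $f=\min(p,\max(q,r))$ agrees with single linkage in every run. Yet for $s_{12}=0$, $s_{13}=s_{23}=2$ and $s_{14}=s_{24}=s_{34}=1$, merging the non-maximal pair $t_1,t_2$ would break the implication in Condition 1.

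**Clusters that occur in a run.** One may prefer to impose the conditions only on clusters that are simultaneously active in some run. The proof covers this reading too: Lemma 1 applies the conditions only to such clusters, and Lemma 3 derives them for all states.

**Range of the similarities.** The codomain of $f$ is written as $\mathbb R$ in [DGKT25]. We write $\mathbb R_+$ because the algorithm feeds the values of $f$ back into $f$, so they must lie in its domain. If negative similarities are allowed, the proof holds verbatim with $\mathbb R$ in place of $\mathbb R_+$ throughout. It uses only that the values form a totally ordered set with no greatest element.

### A.2 Deterministic Tie-Breaking

Theorem 1 also holds when the items are numbered, each cluster is labeled by its first item, and the lexicographically first maximal pair is merged. Only Lemma 3 needs checking, and there no tie occurs before $S$ is reached.

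For Condition 1, number the items in the order $t_4,t_1,t_2,t_3$, and note that no pair containing $t_4$ is maximal in $S$. For Condition 2, use the order $t_3,t_4,t_1,t_2$. In both cases, the required pair is merged at $S$. The cluster $w$ then has the smallest label, so the next merge involves $w$, as in Step 3.
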